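\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xo}{x_{opt}}
\newcommand{\Go}{\Gamma_{opt}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Sharp Thresholds for Compressing the Nonnegative Least-Squares Problem on Nonnegative Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boutsidis and Drineas compress a Nonnegative Least Squares (NNLS) problem in $d$ variables to roughly $d^2$ numbers by a random projection. We determine how much further one can go when the matrix $A$ is nonnegative, as it is in their applications. Suppose that the input has polynomially many rows, which are read once, and polynomially bounded integer entries. A relative error guarantee on the residual still requires $\Omega(d^2)$ bits. Now ask only for a fixed fraction $\gamma>0$ of the largest possible decrease $\|b\|^2-\|Ax-b\|^2$. Up to logarithmic factors, the necessary and sufficient memory is $d^{3/2}$ bits for every $\gamma<3/4$, and $d^2$ bits for every $\gamma>3/4$. Estimating $\|Ax\|^2$ for all $x\ge0$ has a similar threshold: the size is $d^{3/2}$ for every constant distortion above $2$, and $d^2$ for every constant distortion below $2$. The upper bounds combine a random projection to about $\sqrt d$ rows with a sample of the entries of $A^TA$. A projection is not enough: on real nonnegative inputs, an oblivious projection needs $\Omega(d)$ rows for every constant $\gamma$, even if $A^Tb$ is known exactly.
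\end{abstract}

\section{Introduction}

In the Nonnegative Least Squares (NNLS) problem, a target vector is fitted by a nonnegative combination of the columns of a matrix. We study the case in which the matrix is itself nonnegative.

\begin{definition}\textsc{[NNLS on nonnegative data]}
Let $A\in\R^{n\times d}$ have nonnegative entries, let $b\in\R^n$, and let $\xo$ minimize $\|Ax-b\|^2$ over $x\ge0$. The \emph{gain} of a vector $x$ is
\[
\Gamma(x)=\|b\|^2-\|Ax-b\|^2=2b^TAx-\|Ax\|^2,
\]
and $\Go=\Gamma(\xo)$. A \emph{$\gamma$-approximate solution} is a vector $x\ge0$ with $\Gamma(x)\ge\gamma\Go$.
\end{definition}

Up to sign, the gain is the objective of the quadratic programming form of NNLS. Its multiplicative approximation is the guarantee that Diakonikolas, Li, Padmanabhan and Song~\cite{DLPS22} use for nonnegative data.

Boutsidis and Drineas~\cite{BD09} showed that a randomized Hadamard transform reduces any NNLS problem to one with about $d/\epsilon^2$ rows, at the price of a factor $1+\epsilon$ in the squared residual. Their proof rests on a lemma that preserves the length of $Ax$ for all $x$ at once. The reduced problem has more than $d^2$ entries. For signed matrices, quadratic size is known to be unavoidable in such summaries (see Section~\ref{sec:background}). However, the applications that motivate~\cite{BD09} are images and text, and its experiments use term-document matrices. In these problems both $A$ and $x$ are nonnegative, so no cancellation occurs in $Ax$.

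In this paper we determine how much this absence of cancellation saves. A \emph{one-pass algorithm} reads the rows of $[A\ \ b]$ once, in the order given. Its \emph{memory} is the largest number of bits it retains after processing a row. Unless we say otherwise, the entries are integers of absolute value at most $M$, and $n,d,M$ are known. The lower bounds allow unlimited computation and free access to random bits. Throughout, $C$ is a sufficiently large absolute constant. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider NNLS with a nonnegative matrix $A$ and $n\ge 2d$.
\begin{enumerate}
\item[(a)] Let $\epsilon\in(0,3/4)$. There is a one-pass algorithm with $O(\epsilon^{-2}d^{3/2}\log^4(ndM))$ bits of memory that returns a $(3/4-\epsilon)$-approximate solution with probability at least $0.8$. It performs polynomially many arithmetic operations.
\item[(b)] Let $\gamma\in(0,1]$ and $d\ge C/\gamma^2$. Every one-pass algorithm that returns a $\gamma$-approximate solution with probability at least $1/2$ needs $\Omega(\gamma^2d^{3/2})$ bits, even if all entries of $A$ and $b$ are $0$ or $1$.
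\item[(c)] Let $\epsilon\in(0,1/4]$ and $d\ge C/\epsilon^2$. Every one-pass algorithm that returns a $(3/4+\epsilon)$-approximate solution with probability at least $1/2$ needs $\Omega(\epsilon^2d^2)$ bits, even if all entries of $A$ and $b$ are nonnegative integers of size $O(1/\epsilon)$.
\end{enumerate}
\end{theorem}

Storing $A^TA$ and $A^Tb$ solves the problem exactly with $O(d^2\log(nM))$ bits. Hence, up to logarithmic factors, obtaining $1\%$ of the optimal gain takes as much memory as obtaining $74\%$, and obtaining $76\%$ takes as much as an exact solution. In terms of the residual, the vector $\tilde x$ of part (a) satisfies
\[
\|A\tilde x-b\|^2\le\|A\xo-b\|^2+(1/4+\epsilon)\|A\xo\|^2 .
\]

Our second result concerns the length preservation lemma of~\cite{BD09}. A \emph{length sketch of distortion $\alpha$} is a random bit string, computed from $A$, that determines a function $F$ such that, with probability at least $1/2$,
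\begin{equation}\label{eq:length}
\|Ax\|^2\le F(x)\le\alpha\|Ax\|^2\qquad\text{for all }x\ge0\text{ simultaneously.}
\end{equation}

\begin{theorem}\label{thm:length}
Consider nonnegative matrices $A$ with $n\ge 2d$, and let $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] A length sketch of distortion $2+\epsilon$ can be built in one pass with $O(\epsilon^{-2}d^{3/2}\log^4(ndM))$ bits.
\item[(b)] For $\alpha\ge1$ and $d\ge C\alpha^2$, distortion $\alpha$ needs $\Omega(d^{3/2}/\alpha^2)$ bits.
\item[(c)] For $d\ge C/\epsilon^2$, distortion $2-\epsilon$ needs $\Omega(\epsilon^2d^2)$ bits.
\end{enumerate}
The lower bounds hold for $0/1$ matrices, and for sketches built with unrestricted access to $A$.
\end{theorem}

Theorem~\ref{thm:main}(a) departs from~\cite{BD09} in two ways. It approximates the gain instead of the residual, and it stores more than a random projection. Both departures are forced.

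\begin{theorem}\label{thm:forced}
\begin{enumerate}
\item[(a)] Let $d\ge C$ and $n\ge2d$. A one-pass algorithm that, with probability at least $1/2$, returns $x\geq0$ whose residual is within any finite factor of the optimal one needs $\Omega(d^2)$ bits, even if all entries of $A$ and $b$ are $0$ or $1$.
\item[(b)] Let $\gamma\in(0,1]$, $d\ge C/\gamma$ and $n\ge d^2$. Let $S$ be a random $r\times n$ matrix whose distribution does not depend on the input. Suppose that, for all real nonnegative $A$ and $b$, some procedure that sees only $(S,SA,b,A^Tb)$ returns a $\gamma$-approximate solution with probability at least $1/2$. Then $r=\Omega(\gamma^3d)$.
\end{enumerate}
\end{theorem}

The exponent and the thresholds have a common source. After the columns are suitably rescaled, every $x\ge0$ is the sum of a \emph{head} with $k$ nonzero entries and a flat \emph{tail}. A random projection with about $k$ rows, and so about $dk$ entries, handles all heads. About $d^2/k$ sampled entries of $A^TA$ handle all tails. The two costs balance at $k=\sqrt d$. What neither part provides is the inner product between the images of an arbitrary head and an arbitrary tail. The constants $2$ and $3/4$ are the cost of not knowing these inner products, and our examples show that doing better takes quadratic memory.

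Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:algo} gives the algorithm and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds.

\section{Background and related work}\label{sec:background}

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, $e_j$ for a standard basis vector, $\one$ for the all-ones vector, and $\one_I$ for the indicator vector of a set $I$. The $j$-th column of $A$ is $A^{(j)}$. We put
\[
Q=A^TA,\qquad q=A^Tb,\qquad c_j=\|A^{(j)}\| .
\]
The optimality conditions for NNLS are $Q\xo\ge q$ and $\xo^T(Q\xo-q)=0$. They give
\begin{equation}\label{eq:kkt}
\Go=q^T\xo=\|A\xo\|^2,\qquad q^Tx\le\sqrt{\Go}\,\|Ax\|\quad\text{for }x\ge0 .
\end{equation}
Since $A$ is nonnegative, all $x,y\ge0$ satisfy
\begin{equation}\label{eq:nonneg}
\ip{Ax}{Ay}\ge0,\qquad \|Ax\|^2\ge\sum_j c_j^2x_j^2 .
\end{equation}
Let $\Gamma_0=\max_j\max\{q_j,0\}^2/c_j^2$, the maximum being over nonzero columns. This is the best gain available from a single variable. By~\eqref{eq:nonneg}, $\Gamma(x)\le\sum_j(2q_jx_j-c_j^2x_j^2)$ for $x\ge0$. Hence, as in~\cite[Proposition~2.1]{DLPS22},
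\begin{equation}\label{eq:range}
\Gamma_0\le\Go\le d\,\Gamma_0 .
\end{equation}

Besides the inequalities of Hoeffding and Bernstein, we use the following case of the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin~\cite{LMPV17}. Let $S\in\R^{r\times n}$ have independent entries that are uniform on $\{\pm1/\sqrt r\}$, and let $\omega$ be a standard Gaussian vector in $\R^n$. There is an absolute constant $C_0$ such that every bounded set $T\subset\R^n$ satisfies
\begin{equation}\label{eq:deviation}
\E\sup_{z\in T}\bigl|\|Sz\|-\|z\|\bigr|\le\frac{C_0}{\sqrt r}\,\E\sup_{z\in T}|\ip{\omega}{z}| .
\end{equation}

\subsection{Random projections and memory bounds for regression}

After~\cite{BD09}, Clarkson and Woodruff~\cite{CW13} gave sparse projections for nonnegative regression. Pilanci and Wainwright~\cite{PW15} and Bourgain, Dirksen and Nelson~\cite{BDN15} bounded the number of rows in terms of the tangent cone at the optimum. These bounds are at least of order $d$ in the worst case, also for nonnegative $A$. The Hessian sketch of~\cite{PW16} works from $SA$ and $A^Tb$, so Theorem~\ref{thm:forced}(b) applies to it. For signed inputs, lower bounds on the number of rows appear in~\cite{NN14,PW16}, and Epperly and Webber~\cite{EW26} identify the minimax optimal projection for unconstrained sketch-and-solve.

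The closest memory lower bounds also concern signed inputs. Clarkson and Woodruff~\cite{CW09} prove a quadratic bound for regression under updates to single entries. Dagan, Kur and Shamir~\cite{DKS19} prove an $\Omega(d^2)$ bound when rows arrive one at a time, $\|b\|\le1$, and the residual must be a small constant. Andoni et al.~\cite{ACKQWZ16} show that approximating a general positive semidefinite form on all vectors needs $\Omega(d^2)$ bits. Theorem~\ref{thm:forced}(a) is an easy counterpart of these results for $0/1$ data.

Diakonikolas et al.~\cite{DLPS22} show that nonnegative data make NNLS easier in terms of time. They compute a $(1-\epsilon)$-approximate solution in time nearly linear in the input size, with repeated access to $A$. We are not aware of an earlier subquadratic upper bound, or of a superlinear lower bound for arbitrary constant factors, for the problems of Theorems~\ref{thm:main} and~\ref{thm:length}.

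\subsection{Related techniques}

Sampling pairs of entries from a row to estimate a product of nonnegative matrices is due to Cohen and Lewis~\cite{CL99}. We analyze the sample by a union bound over sets, as in cut sparsification~\cite{BK96}. Our column weights are an online substitute for the Sinkhorn scaling~\cite{Sin64} of $Q$, and their logarithmic potential resembles the one used in online row sampling~\cite{CMP16}. Splitting a vector into a sparse part and a flat part is standard in compressed sensing~\cite{CRT06}.

The lower bounds follow a familiar pattern in one-way communication: the early part of the stream contains many nearly disjoint instances, and the late part selects one of them. This pattern was used for matchings by Goel, Kapralov and Khanna~\cite{GKK12} and for cliques by Halld\'orsson et al.~\cite{HSSW12}.

\section{A Projection and Sampling Algorithm for Nonnegative Data}\label{sec:algo}

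\subsection{The \textsc{Summarize} and \textsc{Solve} algorithms}

The parameters are $\delta=\epsilon/300$, $k=\lceil\sqrt d\,\rceil$, and
\[
D=\bigl\lceil4d\bigl(1+\ln(2ndM)\bigr)\bigr\rceil,\qquad
r=\Bigl\lceil\frac{Ck\ln(4d)}{\delta^2}\Bigr\rceil,\qquad
s=\Bigl\lceil\frac{4D^2\ln(10d)}{k\delta^2}\Bigr\rceil .
\]
Let $S$ and $S'$ be independent $r\times n$ matrices with independent uniform entries $\pm1/\sqrt r$. Their $i$-th columns are drawn when row $i$ arrives and are then discarded.

\begin{framed}
\noindent\textsc{Summarize}

\noindent\textbf{Input:} the rows of $[A\ \ b]$. \quad\textbf{Output:} $q$, $c$, $w$, $SA$, $S'A$, $\tilde Q$.

\noindent Start with $w=0\in\R^d$, $\Sigma=0$, and $s$ unused slots, each holding the matrix $Z=0$. For every nonzero row $a$ of $A$:
\begin{enumerate}
\item Update $q$, the numbers $c_j^2$, $SA$ and $S'A$.
\item Let $\nu$ be the least number of the form $2^i$, $i\in\mathbb Z$, such that
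\begin{equation}\label{eq:nu}
\sum_{j:\,a_j>0}\frac{a_j}{w_j+\nu a_j}\le\nu .
\end{equation}
Replace $w$ by $w+\nu a$.
\item Each unused slot independently becomes used with probability $\nu^2/(D-\Sigma)$. If it does, it makes two independent draws. A draw returns an index $j$ with $a_j>0$ with probability $a_j/(\nu w_j)$, and fails with the remaining probability. If the draws return $j$ and $j'$, the slot stores $Z=Dw_jw_{j'}\,e_je_{j'}^T$.
\item Replace $\Sigma$ by $\Sigma+\nu^2$.
\end{enumerate}
At the end, $\tilde Q$ is the average of $(Z+Z^T)/2$ over all $s$ slots.
\end{framed}

The probabilities in step 3 are valid by~\eqref{eq:nu} and by Lemma~\ref{lem:weights} below. Zero columns affect neither the gain nor the length of $Ax$, so we ignore them in the rest of this section. Then all $c_j$ and all final weights $w_j$ are positive. Define the polytopes of tails and of heads,
\[
\cF=\bigl\{t\ge0:\ w^Tt\le\sqrt D,\ \ w_jt_j\le\sqrt D/k\text{ for all }j\bigr\},\qquad
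\cH=\bigl\{h\ge0:\ c^Th\le\sqrt k\bigr\}.
\]

\begin{framed}
\noindent\textsc{Solve}

\noindent\textbf{Input:} the output of \textsc{Summarize}. \quad\textbf{Output:} a vector $\tilde x\ge0$.

\noindent If $\Gamma_0=0$, return $0$. Otherwise, for each $R=2^i\sqrt{\Gamma_0}$ with $i=0,1,\dots,\lceil\frac12\log_2d\rceil$:
\begin{enumerate}
\item Without using $S$ or $S'$, find $u\in R\cF$ such that
\begin{equation}\label{eq:stationary}
(q-2\tilde Qu)^T(z-u)\le\delta R^2\qquad\text{for all }z\in R\cF .
\end{equation}
\item Without using $S'$, find $x_R\in u+R\cH$ that maximizes $\tilde\Gamma(x)=2q^Tx-\|SAx\|^2$ over this set, up to an additive error $\delta R^2$.
\end{enumerate}
Return the candidate $x_R$ with the largest value of $\Gamma'(x)=2q^Tx-(1-\delta)^{-2}\|S'Ax\|^2$.
\end{framed}

Condition~\eqref{eq:stationary} says that $u$ is nearly stationary for $q^Tu-u^T\tilde Qu$. The linear term here is half of the one in the gain. Thus step 1 deliberately fits only half of the target, which leaves room for the head added in step 2. The matrix $\tilde Q$ need not be positive semidefinite, but any nearly stationary point will do.

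\subsection{The proofs of the upper bounds}

\subsubsection{The weights}

\begin{lemma}\label{lem:weights}
Let $\nu_i$ be the number chosen for row $i$, with $\nu_i=0$ for a zero row. Then $\sum_i\nu_i^2\le D$, and the final weights satisfy $w^Tx\le\sqrt D\,\|Ax\|$ for all $x$. Every nonzero $\nu_i$ lies in $[1/(2ndM),\,2d]$.
\end{lemma}

\begin{proof}
The left side of~\eqref{eq:nu} is positive, decreases in $\nu$, and is at most $d/\nu$. So $\nu$ exists and $\nu\le2\sqrt d\le 2d$. Consequently no weight ever exceeds $2ndM$. Since some $a_j\ge1$, inequality~\eqref{eq:nu} gives $\nu\ge1/(2ndM)$.

Consider one row, and let $w$ and $w'=w+\nu a$ be the weights before and after it. The number $\nu/2$ violates~\eqref{eq:nu}, and $w_j+\nu a_j/2\ge w'_j/2$. Hence $\nu/2\le2\sum_{a_j>0}a_j/w'_j$, that is,
\[
\nu^2\le4\sum_{j:\,a_j>0}\frac{w'_j-w_j}{w'_j}.
\]
Fix $j$ and sum its terms over the rows. The first row with $a_j>0$ contributes $1$. For that row~\eqref{eq:nu} implies $1/\nu\le\nu$, so $w'_j\ge1$. Each later row contributes at most $\ln(w'_j/w_j)$. The total for $j$ is therefore at most $1+\ln(2ndM)$, and $\sum_i\nu_i^2\le D$. Finally, $w^Tx=\sum_i\nu_i(Ax)_i\le\sqrt D\,\|Ax\|$ by the Cauchy--Schwarz inequality.
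\end{proof}

\begin{lemma}\label{lem:split}
For $x\ge0$, let the head $h$ keep the $k$ coordinates of $x$ with the largest values of $w_jx_j$ (all coordinates, if there are fewer), and let the tail be $t=x-h$. Then $h\in\|Ah\|\,\cH$ and $t\in\|Ax\|\,\cF$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and~\eqref{eq:nonneg}, $c^Th\le\sqrt k\,(\sum_jc_j^2h_j^2)^{1/2}\le\sqrt k\,\|Ah\|$. Also $w^Tt\le w^Tx$ and $w_jt_j\le w^Tx/k$ for all $j$. Now apply Lemma~\ref{lem:weights}.
\end{proof}

\subsubsection{A sampling result for tails}

\begin{lemma}\label{lem:tails}
With probability at least $0.95$, all $x,y\in\cF$ satisfy
\[
|x^T(\tilde Q-Q)y|\le\delta\,x^TQy+\delta .
\]
\end{lemma}

\begin{proof}
The weights are deterministic and the slots are independent. By induction, a slot is unused with probability $(D-\Sigma)/D$ between rows. So it becomes used at row $i$ with probability $\nu_i^2/D$. Given this, the expected $(j,j')$ entry of $Z$ is $DA_{ij}A_{ij'}/\nu_i^2$. Hence $\E Z=Q$.

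Let $W$ be the diagonal matrix of final weights, $P=W^{-1}QW^{-1}$, and $\tilde P=W^{-1}\tilde QW^{-1}$. Weights only grow, so $W^{-1}ZW^{-1}$ has at most one nonzero entry, and that entry lies in $[0,D]$. Fix nonempty sets $I,I'\subseteq[d]$. Then $\one_I^T\tilde P\one_{I'}$ is an average of $s$ independent variables in $[0,D]$, each with mean $\mu=\one_I^TP\one_{I'}$ and variance at most $D\mu$. By Bernstein's inequality, except with probability $2e^{-\tau}$,
\begin{equation}\label{eq:sets}
|\one_I^T(\tilde P-P)\one_{I'}|\le\sqrt{\frac{2D\mu\tau}{s}}+\frac{2D\tau}{3s}\le\delta\mu+\frac{2D\tau}{\delta s}.
\end{equation}
Take $\tau=(|I|+|I'|)\ln(10d)$. The probability that~\eqref{eq:sets} fails for some pair of sets is at most $2(\sum_{i\ge1}d^i(10d)^{-i})^2=2/81$. Assume that it holds for all pairs. It is trivial if one of the sets is empty.

Let $x,y\in\cF$ and $\theta=\sqrt D/k$. Put $I_\lambda=\{j:w_jx_j>\lambda\}$ and $I'_{\lambda}=\{j:w_jy_j>\lambda\}$. Then
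\[
Wx=\int_0^\theta\one_{I_\lambda}\,d\lambda,\qquad\int_0^\theta|I_\lambda|\,d\lambda=w^Tx\le\sqrt D,
\]
and likewise for $y$. Integrating~\eqref{eq:sets} for the pairs $(I_\lambda,I'_{\lambda'})$ over $(\lambda,\lambda')\in[0,\theta]^2$ gives
\[
|x^T(\tilde Q-Q)y|\le\delta\,x^TQy+\frac{2D\ln(10d)}{\delta s}\cdot2\theta\sqrt D
=\delta\,x^TQy+\frac{4D^2\ln(10d)}{\delta sk}.
\]
The last term is at most $\delta$ by the choice of $s$.
\end{proof}

\subsubsection{A projection result for heads}

\begin{lemma}\label{lem:heads}
Let $\mathcal U$ be a fixed set of at most $2d$ vectors $u$ with $\|Au\|\le1$. With probability at least $0.95$, every $x\in\mathcal U+\cH$ satisfies $\bigl|\|SAx\|-\|Ax\|\bigr|\le\delta$. The same holds for $S'$.
\end{lemma}

\begin{proof}
The set $A\cH$ is the convex hull of $0$ and the vectors $\sqrt k\,A^{(j)}/c_j$, which have length $\sqrt k$. The expected maximum absolute value of $N$ centered Gaussians of variance at most one is at most $\sqrt{2\ln(2N)}$. So for $T=A(\mathcal U+\cH)$ the right side of~\eqref{eq:deviation} is at most $C_0(1+\sqrt k)\sqrt{2\ln(4d)/r}\le\delta/20$. Apply Markov's inequality.
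\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:length}(a)}

Assume the conclusions of Lemma~\ref{lem:tails} and of Lemma~\ref{lem:heads} with $\mathcal U=\{0\}$. Given $x\ge0$, split it as in Lemma~\ref{lem:split} and compute $F_0(x)=\|SAh\|^2+t^T\tilde Qt$. Applying the two lemmas to $h/\|Ah\|$ and $t/\|Ax\|$ (the case $x=0$ being trivial), we get
\[
\bigl|F_0(x)-\|Ah\|^2-\|At\|^2\bigr|\le3\delta\|Ah\|^2+\delta\|At\|^2+\delta\|Ax\|^2 .
\]
Since $\ip{Ah}{At}\ge0$, we have $\frac12\|Ax\|^2\le\|Ah\|^2+\|At\|^2\le\|Ax\|^2$. Therefore
\[
(\tfrac12-4\delta)\|Ax\|^2\le F_0(x)\le(1+4\delta)\|Ax\|^2 .
\]
The function $F=F_0/(\frac12-4\delta)$ satisfies~\eqref{eq:length} with $\alpha\le2+27\delta\le2+\epsilon$. The memory is bounded in Section~\ref{sec:time}. \qed

\subsubsection{The proof of Theorem~\ref{thm:main}(a)}

If $\Gamma_0=0$, then $0$ is optimal. Otherwise, by~\eqref{eq:range}, one of the values of $R$ satisfies $\sqrt{\Go}\le R\le2\sqrt{\Go}$. Fix it. Dividing $b$ and all solution vectors by $R$, we may assume that $R=1$ and $1/4\le\Go\le1$.

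Assume the conclusion of Lemma~\ref{lem:tails}. Split $\xo=h+t$ as in Lemma~\ref{lem:split}, and write $\bar h=Ah$, $\bar t=At$ and $\bar u=Au$. By~\eqref{eq:kkt} and~\eqref{eq:nonneg}, $\|\bar h+\bar t\|^2=\Go$ and $\|\bar h\|,\|\bar t\|\le1$. In particular $h\in\cH$ and $t\in\cF$.

\paragraph{The first step.}
Take $z=0$ in~\eqref{eq:stationary}. With~\eqref{eq:kkt}, this gives $2u^T\tilde Qu\le\|\bar u\|+\delta$. By Lemma~\ref{lem:tails}, $2(1-\delta)\|\bar u\|^2\le\|\bar u\|+3\delta$, so $\|\bar u\|\le1$. Thus $u^T\tilde Qu$ and $u^T\tilde Qt$ are within $2\delta$ of $\|\bar u\|^2$ and $\ip{\bar u}{\bar t}$, respectively. Taking $z=\frac34t$ in~\eqref{eq:stationary} now gives
\[
q^Tu\ge\tfrac34q^Tt+2\|\bar u\|^2-\tfrac32\ip{\bar u}{\bar t}-8\delta .
\]
Consider $x^\circ=u+\frac34h\in u+\cH$. Using $q^T(h+t)=\Go$ and then completing the square in $\bar u$,
\begin{align*}
\Gamma(x^\circ)&=2q^Tu+\tfrac32q^Th-\|\bar u\|^2-\tfrac32\ip{\bar u}{\bar h}-\tfrac9{16}\|\bar h\|^2\\
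&\ge\tfrac32\Go+3\|\bar u\|^2-3\ip{\bar u}{\bar t+\tfrac12\bar h}-\tfrac9{16}\|\bar h\|^2-16\delta\\
&\ge\tfrac32\Go-\tfrac34\|\bar t+\tfrac12\bar h\|^2-\tfrac9{16}\|\bar h\|^2-16\delta\\
&=\tfrac32\Go-\tfrac34\|\bar t+\bar h\|^2+\tfrac34\ip{\bar t}{\bar h}-16\delta\\
&\ge\tfrac34\Go-16\delta .
\end{align*}

\paragraph{The second step.}
The vector $u$ is independent of $S$. Assume the conclusion of Lemma~\ref{lem:heads} with $\mathcal U=\{u\}$. Then
\begin{equation}\label{eq:gainerror}
|\tilde\Gamma(x)-\Gamma(x)|\le\delta(2\|Ax\|+\delta)\qquad\text{for all }x\in u+\cH .
\end{equation}
Since $\|Ax^\circ\|\le2$, we obtain $\tilde\Gamma(x_R)\ge\tilde\Gamma(x^\circ)-\delta\ge\frac34\Go-22\delta>0$. Hence $\|SAx_R\|^2\le2q^Tx_R\le2\|Ax_R\|$. So $\|Ax_R\|\le\delta+\sqrt{2\|Ax_R\|}$, which forces $\|Ax_R\|\le3$. Using~\eqref{eq:gainerror} again, $\Gamma(x_R)\ge\frac34\Go-29\delta$.

\paragraph{The final choice.}
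There are at most $2d$ candidates, and they are independent of $S'$. Apply Lemma~\ref{lem:heads} to $S'$ and the nonzero candidates, normalized so that $\|Ax\|=1$. Its conclusion gives $(1-\delta)\|Ax\|\le\|S'Ax\|\le(1+\delta)\|Ax\|$ for every candidate $x$, and so
\[
\Gamma(x)-5\delta\|Ax\|^2\le\Gamma'(x)\le\Gamma(x).
\]
The output therefore satisfies
\[
\Gamma(\tilde x)\ge\Gamma'(\tilde x)\ge\Gamma'(x_R)\ge\tfrac34\Go-74\delta\ge(\tfrac34-296\delta)\Go\ge(\tfrac34-\epsilon)\Go .
\]
The three events that we assumed fail with total probability at most $0.15$. \qed

\subsection{Memory and running time analysis}\label{sec:time}

The summary consists of $O(d)$ numbers, the integer matrices $\sqrt r\,SA$ and $\sqrt r\,S'A$, and $s$ slots. By Lemma~\ref{lem:weights}, each $\nu_i$ is a power of two with an exponent of size $O(\log(ndM))$. So every stored number and every slot takes $O(\log(ndM))$ bits, without rounding. The total is
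\[
O\bigl((rd+s)\log(ndM)\bigr)=O\bigl(\epsilon^{-2}d^{3/2}\log^4(ndM)\bigr).
\]

We count square roots as arithmetic operations. Only the two steps of \textsc{Solve} need comment. Step 2 is a convex quadratic program over a simplex. For step 1 we run the Frank--Wolfe method on $f(u)=q^Tu-u^T\tilde Qu$ from $u=0$, with the usual analysis for nonconvex functions~\cite{LJ16}.

The most violated inequality in~\eqref{eq:stationary} can be found by sorting. The entries of $\tilde P$ are nonnegative and sum to at most $D$, so $|(z-u)^T\tilde Q(z-u)|\le D^2R^2/k^2$ for $u,z\in R\cF$. If $z$ violates~\eqref{eq:stationary}, replace $u$ by $u+\lambda(z-u)$ with $\lambda=\delta k^2/(2D^2)$. This increases $f$ by at least $\delta^2k^2R^2/(4D^2)$. On the other hand, $c_j^2/w_j^2=P_{jj}\le D$, so on $R\cF$ we have
\[
f(u)\le q^Tu\le\sqrt{\Gamma_0}\,c^Tu\le R\sqrt D\,w^Tu\le DR^2 .
\]
The method therefore stops after at most $4D^3/(\delta k)^2$ moves.

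\section{How Small Can the Summary Be?}\label{sec:lower}

\subsection{Two useful results}

The memory bounds use the following game. Alice holds independent random variables $\xi_1,\dots,\xi_N$ and sends a message of $\sigma$ bits. Bob holds an independent uniform index $J\in[N]$ and outputs a vector $x$. They may share random bits. A one-pass algorithm yields a strategy: Alice feeds it her rows and sends its memory, and Bob feeds it his rows. We pad the instances with zero rows and columns as needed.

\begin{lemma}\label{lem:count}
For each index $J$ and each possible output $x$, let $G_J(x)$ be a set with $\Pr[\xi_J\in G_J(x)]\le2^{-\kappa}$. If Bob's output satisfies $\xi_J\in G_J(x)$ with probability at least $1/3$, then $\sigma\ge N(\kappa/6-1)-3$.
\end{lemma}

\begin{proof}
Fix the random bits so that the success probability remains at least $1/3$. With probability at least $1/6$ over Alice's input, Bob succeeds on at least $N/6$ indices. A fixed message determines his output for every index. By independence, these outputs succeed on a fixed set of at least $N/6$ indices with probability at most $2^{-\kappa N/6}$. A union bound over messages and sets gives $1/6\le2^\sigma2^N2^{-\kappa N/6}$.
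\end{proof}

\begin{lemma}\label{lem:half}
Let $\xi$ have independent uniform $0/1$ entries. For every fixed $y\ge0$ and $\lambda>0$,
\[
\Pr\bigl[\,2\|y\|_1-\lambda\|y\|^2-\ip{\xi}{y}^2\ge16\,\bigr]\le e^{-2\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $y\ne0$. Since $2\|y\|_1-16\le\|y\|_1^2/16$, the event implies both $\lambda\|y\|^2\le\|y\|_1^2/16$ and $\ip{\xi}{y}\le\|y\|_1/4$. The first condition is not random. If it holds, Hoeffding's inequality bounds the probability of the second by $\exp(-\|y\|_1^2/(8\|y\|^2))\le e^{-2\lambda}$.
\end{proof}

\subsection{Every constant factor needs $d^{3/2}$ bits}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose a prime $p$ with $\sqrt d/2\le p\le\sqrt d$, and identify $p^2$ variables with the points of the plane $\mathbb F_p^2$. Let $L=\lfloor\gamma p/96\rfloor$, and consider the $N=Lp$ lines with slopes $1,\dots,L$. Each point lies on $L$ of them, and two lines share at most one point.

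For each such line $\ell$, let $\xi_\ell$ be the indicator vector of an independent uniformly random subset of $\ell$. Alice's rows are the vectors $\xi_\ell$, with target $0$. Bob's index is a line $J$. For each point $j\in J$ he supplies $L$ copies of the row $e_j$, with target $1$. There are $2Lp\le d$ rows. Writing $x_J$ for the restriction of $x$ to $J$,
\[
\Gamma(x)=2L\|x_J\|_1-L\|x_J\|^2-\sum_\ell\ip{\xi_\ell}{x}^2\qquad\text{for }x\ge0 .
\]

Let $z=\one_J-\xi_J$. Then $\ip{\xi_J}{z}=0$, and $\ip{\xi_\ell}{z}\in\{0,1\}$ for the other lines. Hence
\begin{equation}\label{eq:lines}
\sum_\ell\ip{\xi_\ell}{z}^2=\sum_\ell\ip{\xi_\ell}{z}\le L\|z\|_1 ,
\end{equation}
and $\Go\ge\Gamma(z/2)\ge L\|z\|_1/2$. With probability at least $5/6$ we have $\|z\|_1\ge p/3$. So, with probability at least $1/3$, the output satisfies
\begin{equation}\label{eq:biggain}
\Gamma(x)\ge\gamma Lp/6\ge16L^2 .
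\end{equation}
Put $y=x_J/L$. Dropping the lines other than $J$, inequality~\eqref{eq:biggain} implies
\[
2\|y\|_1-L\|y\|^2-\ip{\xi_J}{y}^2\ge16 .
\]
Let $G_J(x)$ be the set of values of $\xi_J$ for which this holds. By Lemma~\ref{lem:half}, we may take $\kappa=2L$ in Lemma~\ref{lem:count}. Thus $\sigma\ge Lp(L/3-1)-3=\Omega(\gamma^2d^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(b)]
Use the same instance with $\gamma=1/\alpha$, and let Alice send a length sketch $F$ of her rows. Bob maximizes
\[
\hat\Gamma(x)=2L\|x\|_1-L\|x\|^2-F(x)
\]
over the vectors supported on $J$ with entries in $\{0,1/(2\alpha)\}$. If the sketch is correct, then $\hat\Gamma\le\Gamma$ on these vectors, and~\eqref{eq:lines} gives $\hat\Gamma(z/(2\alpha))\ge L\|z\|_1/(2\alpha)$. So~\eqref{eq:biggain} holds with probability at least $1/3$, and the same bound on $\sigma$ follows.
\end{proof}

\subsection{Crossing the thresholds needs $d^2$ bits}

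The three proofs in this subsection use the matrix $[I\ \ V]$, where $V$ is an $m\times m$ matrix with independent random $0/1$ columns $\xi_1,\dots,\xi_m$. Here $m$ is the largest multiple of $3$ with $2m\le d$, and $N=m$. We write $x=(y,h)$ with $y,h\in\R^m$. The single variable $h_J$ plays the role of the head, and $y$ that of the tail.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let the entries of $V$ be independent, each equal to $1$ with probability $1/3$. Put $K=\lceil4/\sqrt\epsilon\,\rceil$. Alice's rows are those of $K[I\ \ V]$, with target $0$. Bob supplies the unit row of each variable $y_i$ once, and the unit row of $h_J$ a total of $2m/3$ times. All his targets are $K^2$. There are $8m/3\le2d$ rows. The normalized gain $\bar\Gamma=\Gamma/(K^2m)$ is
\[
\bar\Gamma(y,h)=\frac{2\|y\|_1}{m}+\frac43h_J-\frac{\|y+Vh\|^2}{m}-\frac{\|y\|^2/m+2h_J^2/3}{K^2}.
\]

Write $\xi=\xi_J$ and $\rho=\|\xi\|_1/m$. With probability at least $5/6$ we have $|\rho-1/3|\le\epsilon/20$, and in particular $\rho\ge0.32$. Assume this. Then
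\[
\bar\Gamma(\one-\xi,\,2e_J)\ge\frac{11}3-5\rho-\frac4{K^2}\ge2-\frac\epsilon2 .
\]
A $(3/4+\epsilon)$-approximate solution $(y,h)$ therefore has $\bar\Gamma(y,h)\ge\frac32+\frac32\epsilon$. Put $\eta=h_J$ and $\beta=\|y\|/\sqrt m$. Since $y+Vh\ge y+\eta\xi\ge0$,
\begin{equation}\label{eq:threshold}
\frac32+\frac32\epsilon\le\frac1m\sum_i(2y_i-y_i^2)+\Bigl(\frac43\eta-\rho\eta^2\Bigr)-\frac{2\eta}{m}\ip{y}{\xi}.
\end{equation}

We first bound $\beta$ and $\eta$. The first term on the right is at most $2\beta-\beta^2\le1$. The second is at most $4/(9\rho)<3/2$, and the last is not positive. So the first term is positive, which gives $\beta<2$. Also $\frac43\eta-0.32\eta^2\ge\frac12$, which gives $\eta<4$.

Next we compare $\xi$ with its mean. For every $i$,
\[
2y_i-y_i^2+\frac43\eta-\frac13\eta^2-\frac23\eta y_i
=\frac32-\Bigl(y_i+\frac\eta3-1\Bigr)^2-\frac29\Bigl(\eta-\frac32\Bigr)^2\le\frac32 .
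\]
Average this over $i$ and subtract it from~\eqref{eq:threshold}. Since $|\rho-\frac13|\,\eta^2\le0.8\epsilon$, we get
\[
\frac32\epsilon\le0.8\epsilon-\frac{2\eta}{m}\ip{y}{\xi-\tfrac13\one}.
\]
Hence, with probability at least $1/3$, Bob's output satisfies
\[
\|y\|^2\le4m\qquad\text{and}\qquad\ip{y}{\xi_J-\tfrac13\one}\le-\epsilon m/12 .
\]
Let $G_J(x)$ be the set of values of $\xi_J$ for which both conditions hold. By Hoeffding's inequality it has probability at most $e^{-\epsilon^2m/288}$. Lemma~\ref{lem:count} gives $\sigma=\Omega(\epsilon^2d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(c)]
Let $m_0=\lfloor\epsilon m/12\rfloor$, and let each $\xi_j$ be uniform among the $0/1$ vectors with exactly $m_0$ ones. Alice sends a length sketch of $A=[I\ \ V]$. Among the $0/1$ vectors $y$ with $m_0$ ones, Bob outputs one that maximizes $F(y,e_J)$. For such vectors, $\|A(y,e_J)\|^2=2m_0+2\ip{y}{\xi_J}$. If the sketch is correct, then
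\[
(2-\epsilon)\bigl(2m_0+2\ip{y}{\xi_J}\bigr)\ge F(y,e_J)\ge F(\xi_J,e_J)\ge4m_0 ,
\]
so $\ip{y}{\xi_J}\ge\kappa:=\lceil\epsilon m_0/2\rceil$. For a fixed $y$, this has probability at most
\[
\binom{m_0}{\kappa}\Bigl(\frac{m_0}m\Bigr)^\kappa\le\Bigl(\frac{e\,m_0^2}{\kappa m}\Bigr)^\kappa\le\Bigl(\frac e6\Bigr)^\kappa\le2^{-\kappa}.
\]
Since $\kappa=\Omega(\epsilon^2d)$, Lemma~\ref{lem:count} gives $\sigma=\Omega(\epsilon^2d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forced}(a)]
Let $V$ be a uniformly random $0/1$ matrix. Alice supplies the equations $y+Vh=\one$, and Bob supplies $h=e_J$. The only vector with zero residual is $(\one-\xi_J,e_J)$, and it is nonnegative. An algorithm with a finite approximation factor must return it. Apply Lemma~\ref{lem:count} with $G_J(y,h)=\{\one-y\}$ and $\kappa=m$.
\end{proof}

\subsection{A projection alone needs $\Omega(d)$ rows}

\begin{proof}[Proof of Theorem~\ref{thm:forced}(b)]
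Let $m=\lfloor\gamma d/480\rfloor$. Suppose that $\pi\sqrt{2r/m}\le\gamma/300$; otherwise $r=\Omega(\gamma^3d)$ already. We describe a random input on which every fixed $S$ and every deterministic procedure succeed with probability at most $0.3$. By averaging, this contradicts the hypothesis.

\emph{The input.} Choose uniformly at random disjoint sets $B_1,\dots,B_d\subset[n-1]$ of size $m$, and a further index $i_0\in[n-1]$ outside them. In the rows $B_j$, column $j$ of $A$ holds a vector $g_j$ whose entries have density $2\sin^2(\pi t)$ on $[1,2]$. In row $i_0$ it holds a uniform bit $\xi_j$. All these entries are independent. In row $n$ it holds $1/\sqrt d$, and it is zero elsewhere. Let $b=\sqrt d\,e_n$. Then $b$ and $A^Tb=\one$ are not random, and for $x\ge0$,
\[
\Gamma(x)=2\|x\|_1-\sum_j\|g_j\|^2x_j^2-\ip{\xi}{x}^2-\|x\|_1^2/d,\qquad m\le\|g_j\|^2\le4m .
\]
The vector $z=\one-\xi$ satisfies $\|Az\|^2\le5m\|z\|_1$. So, with probability at least $0.9$,
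\begin{equation}\label{eq:optproj}
\Go\ge\Gamma\Bigl(\frac z{5m}\Bigr)\ge\frac{\|z\|_1}{5m}\ge\frac d{15m}.
\end{equation}

\emph{What the projection reveals.} Give the sets $B_j$ and the index $i_0$ to the procedure, and condition on them. Let $S_j$ consist of the columns of $S$ indexed by $B_j$, and let $v$ be column $i_0$. Knowing $SA$ is then the same as knowing the independent vectors $Y_j=S_jg_j+\xi_jv$. Let $\theta_j$ be the total variation distance between the laws of $Y_j$ given $\xi_j=0$ and given $\xi_j=1$.

Let $\tau_j$ be the last diagonal entry of the orthogonal projector onto the row space of $[S_j\ \ v]$. We claim that
\begin{equation}\label{eq:tv}
\theta_j\le\pi\sqrt{2\tau_j}.
\end{equation}
This is trivial if $\tau_j\ge1/2$. Otherwise, project the last standard basis vector onto the kernel of $[S_j\ \ v]$. The result has last coordinate $1-\tau_j$ and squared length $1-\tau_j$. Rescaling it shows that $v=S_j\Delta$ for a vector $\Delta$ with $\|\Delta\|^2=\tau_j/(1-\tau_j)\le2\tau_j$. So $\theta_j$ is at most the total variation distance between $g_j$ and $g_j+\Delta$. Let $\psi$ be the square root of the density of $g_j$. It is Lipschitz on $\R^m$, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi$. By Cauchy--Schwarz,
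\[
\theta_j\le\frac12\int\bigl|\psi^2-\psi(\cdot-\Delta)^2\bigr|\le\|\psi-\psi(\cdot-\Delta)\|_{L^2}\le\|\ip{\Delta}{\nabla\psi}\|_{L^2}=\pi\|\Delta\| .
\]
This proves~\eqref{eq:tv}.

The law of $Y_j$ given $\xi_j=i$ can be written as $(1-\theta_j)\mu_j+\theta_j\mu_{j,i}$, where the probability measure $\mu_j$ does not depend on $i$. We may therefore couple the input with a random set $\mathcal K\subseteq[d]$, which contains each $j$ independently with probability $\theta_j$, so that $Y_j$ is drawn from $\mu_j$ whenever $j\notin\mathcal K$. Given $\mathcal K$ and all the $Y_j$, the bits $\xi_j$ with $j\notin\mathcal K$ are independent and uniform.

Now average over the sets $B_j$ and the index $i_0$. Given $B_j\cup\{i_0\}$, the index $i_0$ is uniform in this set. The projector has trace at most $r$, so $\E\tau_j\le r/m$. By~\eqref{eq:tv} and Jensen's inequality, $\E|\mathcal K|\le\pi d\sqrt{2r/m}\le\gamma d/300$. Thus $|\mathcal K|\le\gamma d/30$ with probability at least $0.9$.

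\emph{The gain of the output.} Let $x\ge0$ be the output, and let $y$ be its restriction to the complement of $\mathcal K$. Since $2x_j-mx_j^2\le1/m$,
\[
\Gamma(x)\le\frac{|\mathcal K|}m+\Bigl(2\|y\|_1-m\|y\|^2-\ip{\xi}{y}^2\Bigr).
\]
By Lemma~\ref{lem:half}, applied conditionally, the term in parentheses is less than $16\le\gamma d/(30m)$, except with probability $e^{-2m}\le0.1$. Together with~\eqref{eq:optproj}, this shows that $\Gamma(x)<\gamma d/(15m)\le\gamma\Go$ with probability at least $0.7$.
\end{proof}

\section{Conclusions}

Nonnegative data do not reduce the quadratic size of the summary in~\cite{BD09} if one keeps either its guarantee on the residual or its reliance on an oblivious projection. For constant factor approximations of the gain in one pass, the size drops to $d^{3/2}$, up to logarithmic factors, and no further. This saving is available for every fraction below $3/4$ and for no fraction above it. For squared lengths of nonnegative combinations of the columns, the corresponding threshold is distortion $2$.

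We have not determined the memory at $\gamma=3/4$ and at $\alpha=2$ exactly, nor the best dependence on $\epsilon$ and on the logarithms. Our results concern size, and we make no claim that \textsc{Solve} is faster than existing NNLS solvers. It would be interesting to know whether it can run in time nearly linear in the size of the summary, and whether the threshold $3/4$ persists when the rows arrive in random order.

\begin{thebibliography}{99}

\bibitem{ACKQWZ16} A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff, and Q.~Zhang. On sketching quadratic forms. In \emph{ITCS}, 2016. arXiv:1511.06099.

\bibitem{BK96} A.~A. Bencz\'ur and D.~R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \emph{STOC}, 1996.

\bibitem{BDN15} J.~Bourgain, S.~Dirksen, and J.~Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. \emph{Geom. Funct. Anal.}, 25, 2015.

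\bibitem{BD09} C.~Boutsidis and P.~Drineas. Random projections for the nonnegative least-squares problem. \emph{Linear Algebra Appl.}, 431, 2009. arXiv:0812.4547.

\bibitem{CRT06} E.~J. Cand\`es, J.~Romberg, and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.

\bibitem{CW09} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.

\bibitem{CW13} K.~L. Clarkson and D.~P. Woodruff. Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.

\bibitem{CL99} E.~Cohen and D.~D. Lewis. Approximating matrix multiplication for pattern recognition tasks. \emph{J. Algorithms}, 30, 1999.

\bibitem{CMP16} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.

\bibitem{DKS19} Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{COLT}, 2019. arXiv:1902.03498.

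\bibitem{DLPS22} J.~Diakonikolas, C.~Li, S.~Padmanabhan, and C.~Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. In \emph{NeurIPS}, 2022. arXiv:2203.03808.

\bibitem{EW26} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

\bibitem{GKK12} A.~Goel, M.~Kapralov, and S.~Khanna. On the communication and streaming complexity of maximum bipartite matching. In \emph{SODA}, 2012.

\bibitem{HSSW12} M.~M. Halld\'orsson, X.~Sun, M.~Szegedy, and C.~Wang. Streaming and communication complexity of clique approximation. In \emph{ICALP}, 2012.

\bibitem{LJ16} S.~Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

\bibitem{LMPV17} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017.

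\bibitem{NN14} J.~Nelson and H.~L. Nguyen. Lower bounds for oblivious subspace embeddings. In \emph{ICALP}, 2014.

\bibitem{PW15} M.~Pilanci and M.~J. Wainwright. Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{PW16} M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{Sin64} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35, 1964.

\end{thebibliography}

\end{document}
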